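# Noise Regeneration at Distant Lags: Tight Error Bounds for Toeplitz Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-λCGD correlates the noise of private SGD without storing any of it, by regenerating one past noise vector per step. Over $n$ steps and $k$ epochs, its factorization error is $\Theta(k+\sqrt k\,n^{1/4})$. We determine how far this can be improved by regenerating $m$ vectors at arbitrary fixed lags, among lower triangular Toeplitz factorizations and without amplification by subsampling. For all $1\le m\le\ln n$, the optimal error is, up to absolute constants,
$$k+\sqrt k\;m\,n^{\alpha_m}\left(\tfrac{\ln n}{m}\right)^{\beta_m},$$
with explicit $\beta_m$ and $\alpha_m=\frac14,\frac16,\frac19,\frac2{23},\ldots\sim\frac3{8m}$. The upper bound is an explicit construction, and the lower bound allows arbitrary real coefficients. If a time-invariant linear generator may also store $h\ge1$ vectors, the optimal error for fixed $h$ and $m$ becomes $\Theta(k+\sqrt k\,n^{1/(4(h+m)+2)})$.

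## 1 Introduction

A model trained on personal data can leak that data, and differential privacy (Dwork et al., 2006) is the accepted way to bound the leak. DP-SGD (Abadi et al., 2016) clips gradients and perturbs every update with independent Gaussian noise. Matrix factorization mechanisms (Denisov et al., 2022; Choquette-Choo et al., 2023) do better by letting later steps cancel earlier noise. For this they need access to earlier noise vectors, each as large as the model.

Kalinin et al. (2026a) pay for this access in time rather than memory. Their method, DP-λCGD, recomputes the previous noise vector from a pseudorandom generator. Their Lemma 1 shows that its error is $\Theta(k+\sqrt k\,n^{1/4})$, whereas the optimum over all factorizations is $\Theta(k+\sqrt k\ln n)$ (Kalinin et al., 2025).

Existing extensions spend further regenerations on the most recent steps. The guarantee for γ-BIFR keeps a term of order $\sqrt k\,n^{1/4}$ at every bandwidth up to $\sqrt n$ (Kalinin et al., 2026b). The Banded Inverse Square Root reaches the optimal rate with bandwidth $O(b\log b)$, where $b=n/k$ (Kalinin et al., 2025).

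A counter-based generator (Salmon et al., 2011), however, reproduces an old vector as cheaply as a recent one. This freedom changes the exponent. We will see that the noise
$$(1+n^{-1/6}+n^{-1/2})\,Z_t-Z_{t-1}-n^{-1/6}\,Z_{t-\lceil n^{1/3}\rceil} \tag{1}$$
has error $O(k+\sqrt k\,n^{1/6})$, using one more regeneration than DP-λCGD.

**Contribution.** We work with lower triangular Toeplitz factorizations, as Kalinin et al. (2026a) do, and without amplification. In this class we find the optimal error for every number $m\le\ln n$ of regenerated vectors, including its logarithmic factors (Theorem 1). In particular, $\ln n$ regenerations reach the optimal rate among all factorizations with no stored noise. We also find the optimal error for any fixed combination of regenerated and stored vectors (Theorem 8).

## 2 Background

Let $n=kb\ge3$, and let $A$ be the $n\times n$ lower triangular all-ones matrix. A factorization $A=BC$ adds a multiple of row $t$ of $C^{-1}Z$ to the $t$-th gradient, where $Z$ has independent standard Gaussian rows $Z_t\in\mathbb R^d$.

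The multiple needed for privacy is proportional to $\mathrm{sens}_{k,b}(C)=\sup_G\|CG\|_F$. Here $G\in\mathbb R^{n\times d}$ has at most $k$ nonzero rows, which have norm at most one and lie at least $b$ apart. The two standard error measures are
$$\mathrm{RMSE}=n^{-1/2}\|B\|_F\,\mathrm{sens}_{k,b}(C)\quad\le\quad\mathrm{MaxSE}=\|B\|_{2\to\infty}\,\mathrm{sens}_{k,b}(C).$$
Our results hold for every $d\ge1$.

**Definition 1.** An *$(h,m)$-generator* has integer lags $0=L_0<L_1<\dots<L_m$ and a buffer $U_t\in\mathbb R^{h\times d}$. With $U_1=0$ and $Z_t=0$ for $t\le0$, it computes
$$(C^{-1}Z)_t=v_\star^\top U_t+\sum_{j=0}^m a_jZ_{t-L_j},\qquad U_{t+1}=WU_t+\sum_{j=0}^m v_jZ_{t-L_j}.$$
The parameters $a_j\in\mathbb R$, $v_j,v_\star\in\mathbb R^h$ and $W\in\mathbb R^{h\times h}$ do not depend on $t$, and $a_0\ne0$.

Such a generator stores $h$ vectors and regenerates $m$ per step. For $h=0$, it describes exactly the invertible lower triangular Toeplitz matrices $C^{-1}$ with at most $m$ nonzero subdiagonals. DP-λCGD is a $(0,1)$-generator. The Buffered Linear Toeplitz (BLT) mechanisms of Dvijotham et al. (2024) are $(h,0)$-generators.

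We identify a lower triangular Toeplitz matrix with the power series of its first column:
$$C^{-1}\leftrightarrow q(z),\qquad C\leftrightarrow c(z)=\frac1{q(z)},\qquad B\leftrightarrow f(z)=\frac{q(z)}{1-z}.$$
We write $\|g\|_N^2=\sum_{0\le t<N}|g_t|^2$, and $\|g\|$ for the untruncated norm. In integrals over $\omega$, series are evaluated at $z=e^{\mathrm i\omega}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants unless stated otherwise. All proofs are in Appendix A.

## 3 Noise Regeneration at Distant Lags

Put $w_j=0$ for $j\le0$ and $w_j=1-w_{j-1}/2$ for $j\ge1$. The positive terms are $1,\frac12,\frac34,\frac58,\ldots$, and all lie in $[\frac12,1]$. With $S_0=S_{-1}=0$, define
$$S_m=\sum_{j=1}^m w_j=\frac{2m}3+\frac29\left(1-\left(-\tfrac12\right)^m\right),\qquad \alpha_m=\frac1{4S_m},\qquad\beta_m=\frac{S_{m-2}}{2S_m}.$$

**Theorem 1.** *For $n=kb$ and $1\le m\le\ln n$, the infima of RMSE and of MaxSE over all $(0,m)$-generators are both*
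$$\Theta\!\left(k+\sqrt k\;m\,n^{\alpha_m}\left(\frac{\ln n}m\right)^{\beta_m}\right),$$
*with absolute constants. The upper bound is attained by an explicit entrywise nonnegative matrix $C$ that depends only on $n$ and $m$.*

| Regenerated vectors $m$ | 1 | 2 | 3 | 4 | 5 | $m\to\infty$ |
|---|---|---|---|---|---|---|
| Power of $n$, no buffer | 1/4 | 1/6 | 1/9 | 2/23 | 4/57 | $\sim 3/(8m)$ |
| Power of $\ln n$, no buffer | 0 | 0 | 2/9 | 6/23 | 6/19 | $\to1/2$ |
| Power of $n$, one buffer (Theorem 8) | 1/10 | 1/14 | 1/18 | 1/22 | 1/26 | $\sim1/(4m)$ |

For $m=1$, the theorem recovers the rate of DP-λCGD and shows that no other lag improves it. At the other end, it gives the cost of reaching the unrestricted optimum.

**Corollary 2.** *Some $(0,\lfloor\ln n\rfloor)$-generator has MaxSE $O(k+\sqrt k\ln n)$. If $k\le\ln^2n$, every $(0,m)$-generator with RMSE of this order has $m=\Omega(\ln n)$.*

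**Relation to prior works.** Approximating $\sqrt{1-z}$ by a sum over geometrically spaced time scales is the idea behind BLT, and our construction borrows it. BLT stores a vector for each scale. For single participation, Dvijotham et al. (2024) obtain error $O(n^{1/6})$ with one buffer and near-optimal error with $O(\log^2n)$ buffers. Equation (1) matches the first rate with no buffer, and three regenerations beat it.

Time invariance is essential to our lower bounds. The binary tree mechanism and its smooth variant are not Toeplitz, and they achieve single-participation error $O(\log n)$ in constant average time per step (see Andersson and Pagh, 2023).

## 4 How to choose the lags?

Call $1\ge p_1>\dots>p_{r+1}>0$ a *weight sequence* if $x_i:=\ln(p_i/p_{i+1})\ge1/16$ for all $i\le r$. Its lags are $L_i=\lceil p_i^{-2}\rceil$, so $1\le p_i^2L_i\le2$. Coinciding lags only reduce the number of regenerations. Our constructions have the form
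$$q(z)=p_{r+1}+\sum_{i=1}^rp_i\left(1-\mathbb E z^{X_i}\right), \tag{2}$$
where $X_i$ is a positive integer random variable with $\Pr[X_i>t]\le e^{1-t/L_i}$ for $t\ge0$. The variables $X_i$ only serve to describe the coefficients. Without a buffer we take $X_i=L_i$.

The entries of $C$ need not be monotone, so the usual sensitivity formula does not apply. We use the following bound instead.

**Lemma 3.** *For the series (2), $C$ is entrywise nonnegative and*
$$\mathrm{MaxSE}^2\lesssim k\,(r+np_{r+1}^2)\left(1+\frac1{b\,p_rp_{r+1}}\right)\int_{-\pi}^{\pi}\frac{d\omega}{|q|^2}.$$

The main difficulty is that $1-z^L$ vanishes at every $L$-th root of unity, which creates many peaks of $1/|q|$. Their total contribution turns out to couple consecutive scales. Given numbers $x_1,\dots,x_m$, we always set $x_i=0$ for $i>m$ and
$$y_i=x_i+\tfrac12x_{i+1}.$$

**Lemma 4.** *In (2), let $r=m$, $p_1=1$ and $X_i=L_i$. Suppose that*
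$$x_i\le\tfrac12(x_{i+1}+x_{i+2})\quad(i\le m-3),\qquad x_i\le\tfrac32x_{i+1}\quad(i\le m-2). \tag{3}$$
*Then $\int_{-\pi}^\pi|q|^{-2}d\omega\lesssim\sum_{i=1}^me^{y_i}(1+x_{i+2})$.*

For $m=2$ and weights $(1,n^{-1/6},n^{-1/2})$, these lemmas prove the claim about (1). In general, setting every $y_i$ equal to $Y$ gives $\sum_i x_i=S_mY$, which explains the exponent $\alpha_m$.

### 4.1 Lower bound

Write $\bar n=\lceil n/2\rceil$ and $\Gamma=\|f\|_{\bar n}\|c\|_{\bar n}$. Since $f_0c_0=1$, we have $\Gamma\ge1$. The first step is standard (compare Theorem 3 of Kalinin et al., 2025).

**Lemma 5.** *Every lower triangular Toeplitz factorization has $\mathrm{RMSE}\gtrsim k+\sqrt k\,\Gamma$ and $\Gamma\gtrsim\ln n$.*

The central step shows that no choice of lags, signs or coefficients removes the peaks. Put
$$\mu_i=\min(x_{i+1},x_{i+2}),\qquad H_i=\sqrt{e^{y_i}(1+\mu_i)}.$$

**Lemma 6.** *For every $(0,m)$-generator with $1\le m\le\ln n$, there are $x_1,\dots,x_m\ge0$ with sum $\frac12\ln\bar n$ such that $\Gamma\gtrsim\sum_{i=1}^mH_i$.*

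The proof uses triangularity to isolate three consecutive lags. It then finds many frequencies at which $q$ is small, by adapting the pigeonhole bound on the size of Bohr sets (Tao and Vu, 2006, Section 4.4). What remains is an optimization over the $x_i$.

**Lemma 7.** *If $x_1,\dots,x_m\ge0$ have sum $S_mY$ with $Y>0$, then $\sum_{i=1}^mH_i\gtrsim m\,e^{Y/2}(1+Y)^{\beta_m}$.*

## 5 Noise Regeneration with a Buffer

The peaks disappear if noise is cancelled gradually over $L$ steps rather than all at once. An exponential moving average cancels gradually, and one delayed input cuts it off after $L$ steps. This is tail cancellation, known from filter design (Wang and Smith, 1997). In our setting the delayed inputs are regenerated, and all windows share a single stored vector.

**Theorem 8.** *Fix $h\ge1$ and $m\ge0$. For $n=kb$, the infima of RMSE and of MaxSE over all $(h,m)$-generators are both*
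$$\Theta_{h,m}\!\left(k+\sqrt k\;n^{1/(4(h+m)+2)}\right).$$

The case $m=0$ concerns BLT and is included for comparison. The point of the theorem is that the rate depends only on $h+m$: every buffer but one can be exchanged for a regenerated vector. By Theorem 1, exchanging the last buffer worsens the exponent.

## Discussion

The $n^{1/4}$ rate of DP-λCGD is optimal among Toeplitz mechanisms of the same cost. Each further regeneration, placed at a suitable distance, lowers the exponent. The gain appears when $k\ll\sqrt n$, since otherwise the term $k$ dominates.

We have not optimized constants or run training experiments, and Kalinin et al. (2026a) show that RMSE is an imperfect proxy for accuracy. Our strategy matrices are nonnegative, so the Balls-in-Bins accountant used in that work applies to them. We do not analyze the amplified error.

## A Proofs

### Proof of Lemma 3

We have $q/q_0=1-\phi$, where $\phi$ has nonnegative coefficients and no constant term. Hence $c=q_0^{-1}\sum_{j\ge0}\phi^j$ has nonnegative coefficients.

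Next, $f_t=p_{r+1}+\sum_{i\le r}p_i\Pr[X_i>t]$ and $\sum_t\Pr[X_i>t]\lesssim L_i$. The weights decay geometrically, so
$$\|B\|_{2\to\infty}^2=\|f\|_n^2\lesssim np_{r+1}^2+\sum_{i\le j\le r}p_ip_jL_i\lesssim np_{r+1}^2+\sum_{i\le j\le r}\frac{p_j}{p_i}\lesssim np_{r+1}^2+r.$$

For the sensitivity, let $\gamma=\kappa p_rp_{r+1}$ with a small absolute constant $\kappa>0$. Then $\gamma L_i\le2\kappa\le\frac12$, and
$$\mathbb Ee^{\gamma X_i}-1=(e^\gamma-1)\sum_{t\ge0}e^{\gamma t}\Pr[X_i>t]\lesssim\gamma L_i.$$
Since $\sum_{i\le r}p_iL_i\lesssim1/p_r$, we can choose $\kappa$ so that $|q(e^\gamma z)-q(z)|\le p_{r+1}/2$ for $|z|\le1$. On this disc $\operatorname{Re}q\ge p_{r+1}$, so $|q(e^\gamma z)|\ge|q(z)|/2>0$. Parseval's identity now gives
$$\sum_te^{2\gamma t}c_t^2\le4\|c\|^2,\qquad\|c\|^2=\frac1{2\pi}\int_{-\pi}^\pi|q|^{-2}d\omega.$$
By Cauchy–Schwarz, columns $s$ and $t$ of $C$ have inner product at most $2e^{-\gamma|s-t|}\|c\|^2$. Summing over pairs of participations yields
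$$\mathrm{sens}_{k,b}^2(C)\le2k\|c\|^2\left(1+\frac2{e^{\gamma b}-1}\right)\lesssim k\|c\|^2\left(1+\frac1{b\,p_rp_{r+1}}\right).\qquad\square$$

### Proof of Lemma 4

Let $M(\eta)$ be the measure of $\{\omega\in[-\pi,\pi):|q|\le\eta\}$. Then
$$\int_{-\pi}^\pi|q|^{-2}d\omega=2\int_0^\infty M(\eta)\eta^{-3}d\eta.$$
Levels $\eta<p_{m+1}$ contribute nothing, and levels $\eta\ge1$ contribute at most $2\pi$. Fix $j\le m$ and $\eta=\tau p_j$ with $e^{-x_j}\le\tau\le1$.

Write $L_i\omega=2\pi\nu_i+\theta_i$ with $\nu_i\in\mathbb Z$ and $\theta_i\in[-\pi,\pi)$. Since $L_1=1$, we have $\nu_1=0$. Suppose $|q|\le\eta$. The real part of $q$ gives $\sum_{l\le m}p_l\theta_l^2\lesssim\eta$. The imaginary part, together with $|\sin\theta-\theta|\le\theta^2$, then gives $|\sum_{l\le m}p_l\theta_l|\lesssim\eta$. Applying Cauchy–Schwarz to the terms with $l>i$, we get
$$\Big|\sum_{l\le i}p_l\theta_l\Big|\lesssim\eta+\sqrt{\eta p_{i+1}}.$$

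Once $\nu_1,\dots,\nu_i$ are fixed, this sum is affine in $\omega$ with slope at least $p_iL_i\ge1/p_i$. So $\omega$ is confined to an interval of length $O(p_i(\eta+\sqrt{\eta p_{i+1}}))$. We use this in two ways.

- If $i<j$, then $\eta\le p_{i+1}$. Hence $2\pi\nu_{i+1}=L_{i+1}\omega-\theta_{i+1}$ is confined to an interval of length $O(e^{x_i}\sqrt{\eta/p_{i+1}})$.
- If $i=j$, then $\eta\ge p_{j+1}$. Hence the interval for $\omega$ has length $O(p_j\eta)$.

An interval of length $s$ contains at most $1+s$ integers. Choosing $\nu_2,\dots,\nu_j$ in turn gives
$$M(\eta)\lesssim p_j\eta\prod_{i=1}^{j-1}\left(1+O\!\left(\sqrt\tau\,e^{x_i-(x_{i+1}+\dots+x_{j-1})/2}\right)\right).$$
By the first condition in (3), the factor with $i\le j-3$ is $1+O(e^{-(j-3-i)/32})$. The product of these factors is bounded by an absolute constant. Expanding the last two factors and using the second condition in (3),
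$$M(\eta)\lesssim p_j\eta\left(1+\sqrt\tau\,e^{x_{j-1}}+\tau e^{y_{j-2}}\right),$$
where terms with an index below $1$ are omitted. Therefore
$$\int_{p_{j+1}}^{p_j}\frac{M(\eta)}{\eta^3}d\eta\lesssim\int_{e^{-x_j}}^1\frac{1+\sqrt\tau e^{x_{j-1}}+\tau e^{y_{j-2}}}{\tau^2}d\tau\lesssim e^{x_j}+e^{y_{j-1}}+x_je^{y_{j-2}}.$$
Summing over $j$ proves the lemma. $\square$

### Proof of Lemma 5

Let $g$ be the indicator vector of $\{1,1+b,\dots,1+(k-1)b\}$. Then
$$\|B\|_F^2\,\mathrm{sens}_{k,b}^2(C)\ge\|Ag\|_2^2=b\sum_{j\le k}j^2\ge nk^2/3,$$
so $\mathrm{RMSE}\gtrsim k$. Averaging over independent random signs on the same support gives
$$\mathrm{sens}_{k,b}^2(C)\ge\sum_{j=0}^{k-1}\|c\|_{n-jb}^2\ge\tfrac k2\|c\|_{\bar n}^2.$$
Also $\|B\|_F^2=\sum_{t<n}(n-t)f_t^2\ge\frac n2\|f\|_{\bar n}^2$. Hence $\mathrm{RMSE}\ge\sqrt k\,\Gamma/2$.

For the last claim we use a form of Hardy's inequality. Let $\mathcal L\subseteq\{1,\dots,\bar n\}$ be a set in which each element is at least twice the previous one. For every sequence $g$,
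$$\sum_{\ell\in\mathcal L}\frac1\ell\Big(\sum_{t<\ell}|g_t|\Big)^2\le\sum_{\ell\in\mathcal L}\frac2{\sqrt\ell}\sum_{t<\ell}\sqrt{t+1}\,g_t^2\le8\|g\|_{\bar n}^2. \tag{4}$$
The first step is Cauchy–Schwarz, and the second sums a geometric series.

Since $fc=1/(1-z)$, we have $(\sum_{t<\ell}|f_t|)(\sum_{t<\ell}|c_t|)\ge\ell$. Divide by $\ell$, sum over the powers of two up to $\bar n$, and apply Cauchy–Schwarz and (4). This gives $\Gamma\gtrsim\ln n$. $\square$

### Proof of Lemma 6

Terms of $q$ of degree at least $\bar n$ do not affect $\Gamma$. Replace $L_j$ by $\min(L_j,\bar n)$, and put $L_j=\bar n$ for $j>m$. The sequence $f$ is constant on each interval $[L_j,L_{j+1})$. Set $\ell_1=1$ and $\ell_i=L_i$ for $i\ge2$, and define
$$x_i=\tfrac12\ln(L_{i+1}/\ell_i).$$
These numbers are nonnegative and sum to $\frac12\ln\bar n$. Moreover, $e^{y_i}=(L_{i+1}L_{i+2})^{1/4}/\sqrt{\ell_i}$.

Call $i$ *separated* if $L_{i+1}\ge4L_i$, and define the local energy
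$$E_i(g)=\frac1{\ell_i}\Big(\sum_{t<\ell_i}|g_t|\Big)^2+\sum_{\ell_i\le t<L_{i+3}}g_t^2.$$
Steps 1–4 prove that every separated $i$ satisfies
$$E_i(f)\,E_i(c)\gtrsim H_i^2. \tag{5}$$

**Step 1: coefficient bounds.** Rescale $q$ so that $E_i(f)=1$. Write $\ell=\ell_i$, $K_j=L_{i+j}$ and $\rho_j=K_j^{-1/2}$. Let $r\in\{1,2,3\}$ be largest such that $K_{j+1}\ge4K_j$ for all $0\le j<r$, and put $N=K_r$.

Through Step 4 we use $f_t$ and $c_t$ only for $t<N$. We may therefore discard the terms of $q$ of degree at least $N$ and write
$$q(z)=u(z)+\sum_{j\in J}\xi_jz^{K_j}.$$
For $i\ge2$, the polynomial $u$ collects the terms of degree at most $K_0=\ell$, and $J=\{1,\dots,r-1\}$. For $i=1$, $u=f_0$ is constant and $J=\{0,\dots,r-1\}$.

For $j<r$, the sequence $f$ equals $f_{K_j}$ on at least $\frac34K_{j+1}$ indices, so $|f_{K_j}|\le2\rho_{j+1}$. For $i=1$ we likewise have $|f_0|\le\rho_0$. The coefficients of $q$ are the increments of $f$, so
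$$|q(1)|\lesssim\rho_r,\qquad|\xi_j|\lesssim\rho_j\quad(j\in J). \tag{6}$$
For $i\ge2$ we also have
$$\sum_{t<\ell}|f_t|+\ell|f_\ell|\lesssim\sqrt\ell. \tag{7}$$

**Step 2: passing to frequencies.** The series $c$ need not converge on the unit circle, so we truncate it. For an integer $T\in(N/2,N]$, let $c^{(T)}(z)=\sum_{t<T}c_tz^t$. Then
$$q\,c^{(T)}=1+R_T,\qquad R_T(z)=\sum_{s\ge1}c_{T-s}z^{T-s}\sum_{t\ge s}q_tz^t.$$
Only $s\le K_{r-1}\le N/4$ contribute, so $\ell\le T-s<N$. For each such $s$, the average of $c_{T-s}^2$ over $T$ is therefore at most $2E_i(c)/N$.

We bound $\int_I|R_T|^2$ on $I=[-1/\ell,1/\ell]$ by treating the at most four parts of $q$ separately. By Parseval's identity, the part $\xi_jz^{K_j}$ contributes at most $2\pi\xi_j^2\sum_{s\le K_j}c_{T-s}^2$. By (6), its average over $T$ is $O(E_i(c)/N)$.

The part $u$ contributes only when $i\ge2$. For $1\le s\le\ell$, summation by parts gives
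$$\sum_{t\ge s}u_tz^t=-f_{s-1}z^s+(1-z)\sum_{t=s}^{\ell-1}f_tz^t+f_\ell z^\ell.$$
Let $M_s$ be the maximum modulus of this expression on $I$. There $|1-z|\le1/\ell$, so (7) gives $\sum_sM_s\lesssim\sqrt\ell$. By Cauchy–Schwarz, $u$ contributes at most $\frac2\ell(\sum_sM_s)\sum_sM_sc_{T-s}^2$. Its average is again $O(E_i(c)/N)$.

Thus some $T$ has $N\int_I|R_T|^2\lesssim E_i(c)$. We also have $\int_I|c^{(T)}|^2\lesssim E_i(c)$, by the triangle inequality for the terms $t<\ell$ and Parseval's identity for the rest. Pointwise,
$$1=|q\,c^{(T)}-R_T|^2\le(|q|^2+1/N)\left(|c^{(T)}|^2+N|R_T|^2\right).$$
Dividing and integrating, we obtain
$$E_i(c)\gtrsim\int_I\frac{d\omega}{|q|^2+\rho_r^2}. \tag{8}$$

**Step 3: expansion of $q$.** Let $\theta_j\equiv K_j\omega\pmod{2\pi}$ for $0\le j<r$. If $i\ge2$, require $\theta_0=\ell\omega$ exactly. We claim that
$$|q(e^{\mathrm i\omega})|\lesssim\rho_r+\Big|\sum_{j=0}^{r-1}\xi_j\theta_j\Big|+\sum_{j=0}^{r-1}\rho_j\theta_j^2, \tag{9}$$
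where for $i\ge2$ the real number $\xi_0=O(\rho_0)$ is defined below.

For $j\in J$, use (6) and $e^{\mathrm i\theta}=1+\mathrm i\theta+O(\theta^2)$. For $i\ge2$, use
$$u(z)-u(1)=\sum_{t<\ell}(f_t-f_\ell)(1-z)z^t,\qquad(1-z)z^t=-\mathrm i\omega+O(\ell\omega^2).$$
By (7), this gives $u(z)-u(1)=\mathrm i\xi_0\theta_0+O(\rho_0\theta_0^2)$ with $\xi_0=\ell^{-1}\sum_{t<\ell}(f_\ell-f_t)=O(\rho_0)$. This proves (9).

**Step 4: pigeonhole.** Fix $\eta\in[\rho_r,\rho_{r-1}]$, and put $\tau_j=\sqrt{\eta/\rho_j}\le1$ for $0\le j<r$. Let $\phi_j(\omega)\in[0,2\pi)$ be $K_j\omega$ reduced modulo $2\pi$. Partition $[0,1/\ell]$ according to the integers
$$\lfloor\phi_j/\tau_j\rfloor\quad(0\le j<r)\qquad\text{and}\qquad\Big\lfloor\eta^{-1}\sum_{j<r}\xi_j\phi_j\Big\rfloor.$$
The integer $\lfloor\phi_j/\tau_j\rfloor$ takes $O(1/\tau_j)$ values. Once these are fixed, $\sum_j\xi_j\phi_j$ varies by $O(\sum_j\rho_j\tau_j)=O(\eta/\tau_0)$, so the last integer takes $O(1/\tau_0)$ values. Some class therefore has measure $\gtrsim\ell^{-1}\tau_0\prod_{j=0}^{r-1}\tau_j$.

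Fix $\omega'$ in this class. For any $\omega$ in the class, apply (9) at $\omega-\omega'\in I$ with $\theta_j=\phi_j(\omega)-\phi_j(\omega')$. This is allowed for $i\ge2$, because then $\phi_0(\omega)=\ell\omega$ on $[0,1/\ell]$. All terms in (9) are $O(\eta)$. So for an absolute constant $\kappa$, the set $\Omega_\eta=\{\omega\in I:|q|\le\kappa\eta\}$ has measure
$$|\Omega_\eta|\gtrsim\ell^{-1}\tau_0\prod_{j=0}^{r-1}\tau_j.$$

Now let $\eta$ run over the numbers $2^s\rho_r\le\rho_{r-1}$, for $s=0,1,\dots$ A geometric series shows that $\sum_\eta\eta^{-2}\mathbf 1_{\Omega_\eta}\lesssim(|q|^2+\rho_r^2)^{-1}$. By (8), $E_i(c)\gtrsim\sum_\eta\eta^{-2}|\Omega_\eta|$. Put
$$Q=\frac1{\ell\rho_0\sqrt{\rho_1\rho_2}},$$
and note that $Q\ge e^{y_i}$ because $K_0\ge\ell$.

- If $r=3$, every term is $\gtrsim Q$, and there are $\gtrsim1+x_{i+2}$ terms.
- If $r=2$, the term $\eta=\rho_2$ is $\gtrsim Q$, and $\mu_i\le x_{i+2}<\ln2$.
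- If $r=1$, the term $\eta=\rho_1$ is $\gtrsim1/(\ell\rho_0\rho_1)\gtrsim Q$, since $\rho_2>\rho_1/2$. Also $\mu_i\le x_{i+1}<\ln2$.

In each case (5) follows.

**Step 5: summing over scales.** The numbers $\ell_i$ with $i$ separated at least double from one to the next. Each $t$ lies in at most three of the ranges $[\ell_i,L_{i+3})$. So (4) gives $\sum_{i\text{ separated}}E_i(g)\lesssim\|g\|_{\bar n}^2$. By (5) and Cauchy–Schwarz,
$$\sum_{i\text{ separated}}H_i\lesssim\Gamma.$$

If $i\ge2$ is not separated, then $H_i^2\le2e^{x_{i+1}/2}(1+x_{i+1})\lesssim e^{x_{i+1}}$. Hence $H_i\lesssim H_{i+1}$ when $i+1$ is separated, and $H_i\lesssim1$ otherwise. In particular, $H_2\lesssim\Gamma$ in all cases.

If $i=1$ is not separated, then $\Gamma^2\ge L_1f_0^2c_0^2=L_1\ge e^{2x_1}/4$. Thus
$$H_1^2\le e^{x_1+x_2/2}(1+x_3)\lesssim e^{x_1}e^{y_2/2}\le e^{x_1}H_2\lesssim\Gamma^2.$$
Altogether $\sum_{i\le m}H_i\lesssim\Gamma+m$. Finally, $m\le\ln n\lesssim\Gamma$ by Lemma 5. $\square$

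### Proof of Lemma 7

Since $w_i+w_{i-1}/2=1$, we have $\sum_{i\le m}w_iy_i=\sum_{i\le m}x_i=S_mY$. Put $D=\frac1m\sum_{i\le m}|y_i-Y|$. The deviations $y_i-Y$ have weighted sum zero with weights in $[\frac12,1]$, so their positive parts sum to at least $mD/3$. Using $e^s\ge\max(s,0)$, we get
$$\sum_iH_i\ge me^{Y/2}D/6.$$
As $\beta_m\le\frac12$, this settles the case $D\ge\sqrt{1+Y}$.

Suppose $D<\sqrt{1+Y}$, and let $\Delta_i=|x_i-w_{m+1-i}Y|$. Then $\Delta_{m+1}=0$ and $\Delta_i\le|y_i-Y|+\Delta_{i+1}/2$ for $i\le m$, so $\sum_i\Delta_i\le2mD$. For $i\le m-2$ we have $\mu_i\ge Y/2-\Delta_{i+1}-\Delta_{i+2}$. Since also $\mu_i\ge0$, concavity of the logarithm gives
$$\ln(1+\mu_i)\ge\left(1-\frac{2(\Delta_{i+1}+\Delta_{i+2})}Y\right)\ln(1+Y/2).$$
The function $\sqrt{1+Y}\,\ln(1+Y/2)/Y$ is bounded on $(0,\infty)$. Therefore
$$\sum_{i\le m}w_i\ln(1+\mu_i)\ge S_{m-2}\ln(1+Y/2)-O(m).$$
The weighted AM–GM inequality and $S_m\ge m/2$ now give
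$$\sum_iH_i\ge S_m\prod_iH_i^{w_i/S_m}\gtrsim m\,e^{Y/2}(1+Y)^{\beta_m}.\qquad\square$$

### Proof of Theorem 1

**Lower bound.** Combine Lemmas 5, 6 and 7 with $Y=\ln\bar n/(2S_m)$. Here $e^{Y/2}=\bar n^{\alpha_m}\gtrsim n^{\alpha_m}$ and $Y\gtrsim(\ln n)/m$.

**Upper bound.** We may assume $n\ge(\ln n)^6$, since $C=I$ handles the finitely many other $n$. Set
$$Y=\frac{\ln(n/m^3)}{2S_m}\ge\frac14,\qquad\psi=\ln(1+Y/4),\qquad V=Y+2\beta_m\psi.$$
Then $\psi\le Y/4$ and $Y\le V\le5Y/4$. Define the weights by $p_1=1$ and
$$x_i=w_{m+1-i}V-w_{m-1-i}\psi\quad(i<m),\qquad x_m=V+\ln m.$$
Every $x_i$ is at least $V/2-\psi\ge1/16$, so this is a weight sequence. Since $\sum_ix_i=S_mY+\ln m=\frac12\ln(n/m)$, we have
$$p_{m+1}^2=m/n,\qquad p_mp_{m+1}=m^2e^V/n.$$

The recurrence for $w$ gives $y_i=V-\psi$ for $i\le m-2$. For $i\le m-3$, the identity $y_i=y_{i+1}$ is the first condition in (3), with equality. The second condition is equivalent to $2x_{i+1}\ge V-\psi$. For $i=m-2$ this holds because $x_{m-1}=V/2$. For smaller $i$ it follows from $2x_{i+1}=2(V-\psi)-x_{i+2}$, because $x_j\le V-\psi$ for all $j<m$.

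We now apply Lemma 4. The terms $i=m$ and $i=m-1$ are each at most $me^V$. Since $1+V\le5e^\psi$, the term $i=m-2$ is $O((1+\ln m)e^V)$ and every other term is $O(e^V)$. So $\int|q|^{-2}\lesssim me^V$, and Lemma 3 gives
$$\mathrm{MaxSE}^2\lesssim km\left(1+\frac k{m^2e^V}\right)me^V=km^2e^V+k^2.$$
Finally, $e^{V/2}=e^{Y/2}(1+Y/4)^{\beta_m}\lesssim n^{\alpha_m}((\ln n)/m)^{\beta_m}$. $\square$

### Proof of Corollary 2

We have $\frac1{4m}\le\alpha_m\le\frac1{2m}$. For $m=\lfloor\ln n\rfloor$ this gives $n^{\alpha_m}\le e$, which proves the first claim. For the second, $k\le\ln^2n$ implies $k\le\sqrt k\ln n$. If $m\le\ln n$, Theorem 1 then forces $mn^{\alpha_m}=O(\ln n)$. But
$$mn^{\alpha_m}\ge me^{(\ln n)/(4m)}\ge\frac{\ln^2n}{32m},$$
so $m=\Omega(\ln n)$. $\square$

### Proof of Theorem 8

Let $r=h+m$. In this proof constants may depend on $h$ and $m$, so we may take $n$ large.

**Upper bound.** Put $E=n^{1/(2r+1)}$ and $p_i=E^{1/2-i}$, so that $p_{r+1}=n^{-1/2}$. Let $L_i=\lceil p_i^{-2}\rceil$ and $\lambda_i=e^{-1/L_i}$. In (2), choose the $X_i$ as follows.

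- For $m<i\le r$, let $\Pr[X_i=t]\propto\lambda_i^{t-1}$ on $t\ge1$. Then $\mathbb Ez^{X_i}=(1-\lambda_i)z/(1-\lambda_iz)$.
- For $i\le m$, let $\Pr[X_i=t]\propto\lambda_r^{t-1}$ on $1\le t\le L_i$. Then $\mathbb Ez^{X_i}\propto z(1-\lambda_r^{L_i}z^{L_i})/(1-\lambda_rz)$.

This is an $(h,m)$-generator with $W=\operatorname{diag}(\lambda_{m+1},\dots,\lambda_r)$. All regenerated vectors are fed into the last buffer.

Let $0<\omega\le\pi$. If $L_i\omega\le1$, then $\mathbb E\sin(X_i\omega)\gtrsim L_i\omega$. For $i\le m$, this holds because $X_i\omega\le1$ and $\mathbb EX_i\gtrsim L_i$. For $i>m$, the expectation equals $(1-\lambda_i)\sin\omega/|1-\lambda_ie^{\mathrm i\omega}|^2$, and the denominator is at most $4/L_i^2$.

If $L_i\omega>1$, we use that $\Pr[X_i=t]\gtrsim1/L_i$ for $1\le t\le L_i$, which gives
$$\mathbb E(1-\cos X_i\omega)\gtrsim\frac1{L_i}\sum_{t=1}^{L_i}(1-\cos t\omega)\gtrsim1.$$
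To see the last step when $L_i\omega\ge2\pi$, note that the cosines sum to at most $\pi/\omega\le L_i/2$. Otherwise, use $1-\cos t\omega\gtrsim t^2\omega^2$ for $t\le\min(L_i,\pi/\omega)$.

Let $j$ be the number of indices $i\le r$ with $L_i\omega\le1$. Then $\operatorname{Re}q\gtrsim\sum_{i>j}p_i$. If $j\ge1$, then also $|\operatorname{Im}q|+\sum_{i>j}p_i\gtrsim p_jL_j\omega\ge\omega/p_j$. So $|q|\gtrsim p_1$ for $j=0$, and $|q|\gtrsim p_{j+1}+\omega/p_j$ otherwise. It follows that
$$\int_{-\pi}^\pi|q|^{-2}d\omega\lesssim p_1^{-2}+\sum_{j\le r}\frac{p_j}{p_{j+1}}\lesssim E.$$
Since $p_rp_{r+1}=E/n$, Lemma 3 gives $\mathrm{MaxSE}^2\lesssim kE+k^2$.

**Lower bound.** Take any $(h,m)$-generator, and now let $\lambda_1,\dots,\lambda_h\in\mathbb C$ be the eigenvalues of its matrix $W$. By Cramer's rule,
$$q(z)=\frac{\sum_{j=0}^mz^{L_j}P_j(z)}{\prod_{i=1}^h(1-\lambda_iz)},\qquad\deg P_j\le h.$$
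Clip the $r$ numbers $L_1,\dots,L_m$ and $1/|1-\lambda_i|$ to $[1,\bar n]$. Sort them as $s_1\le\dots\le s_r$, and put $s_{r+1}=\bar n$. We will show that
$$\Gamma^2\gtrsim s_1,\qquad\Gamma^4\gtrsim s_{i+1}/s_i\quad(1\le i\le r). \tag{10}$$
Multiplying these gives $\Gamma^{4r+2}\gtrsim\bar n$, and Lemma 5 completes the proof.

We need one elementary fact. On any $N$ consecutive integers, a polynomial $P$ of degree at most $h$ satisfies
$$\max_t|P(t)|^2\lesssim N^{-1}\sum_t|P(t)|^2. \tag{11}$$
This is trivial for bounded $N$. For large $N$, Markov's inequality for polynomials shows that $|P|$ exceeds half its maximum over the real interval on a subinterval of length $\gtrsim N$.

Fix $\ell=s_i$ and $L=s_{i+1}$. Since $\Gamma\ge1$, we may assume that $L/\ell$ exceeds a large constant. Every lag is at most $\ell$ or at least $L$. Every eigenvalue is *fast*, meaning $|1-\lambda|\ge1/\ell$, or *slow*, meaning $|1-\lambda|\le1/L$.

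For each fast $\lambda$ there is an integer $1\le\nu\le\lceil\ell\rceil$ with $|1-\lambda^\nu|\ge\frac12$. Otherwise all these powers would have real part above $\frac12$, giving the contradiction
$$|1-\lambda^{\lceil\ell\rceil}|=|1-\lambda|\,\Big|\sum_{0\le\nu<\lceil\ell\rceil}\lambda^\nu\Big|\ge\tfrac12.$$
Choose such a $\nu$ for each fast $\lambda$, and define
$$F_1=\prod_{\lambda\text{ fast}}\frac{1-\lambda^\nu z^\nu}{1-\lambda^\nu},\qquad F_2=\prod_{\lambda\text{ slow}}\frac{1-\lambda z}{1-z},\qquad g=F_1F_2f.$$
The polynomial $F_1$ has degree at most $2h\ell$, coefficient $\ell_1$-norm at most $5^h$, and $F_1(1)=1$. Each factor of $F_2$ equals $1+(1-\lambda)z/(1-z)$. So for $T\le L$, the coefficients of $F_2-1$ below degree $T$ have $\ell_1$-norm $O(T/L)$. In particular, $\|g\|_L\lesssim\|f\|_{\bar n}$.

The factor $F_1$ cancels the fast poles, and $F_2$ moves the slow ones to $1$. Below degree $L$, the series $g$ therefore agrees with a polynomial of degree at most $3h\ell$ divided by $(1-z)^{h'+1}$, for some $h'\le h$. Hence $g_t$ is a polynomial in $t$ of degree at most $h$ on $3h\ell\le t<L$. Take $T=\sqrt{\ell L}$. Cauchy–Schwarz for $t<3h\ell$ and (11) for the remaining $t$ give
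$$\sum_{t<T}|g_t|\lesssim\left(\sqrt\ell+T/\sqrt L\right)\|f\|_{\bar n}\lesssim\sqrt\ell\,\|f\|_{\bar n}.$$
On the other hand, $gc=F_1F_2/(1-z)$ has coefficients $1+O(T/L)$ for $2h\ell\le t<T$. Thus
$$T\lesssim\Big(\sum_{t<T}|g_t|\Big)\Big(\sum_{t<T}|c_t|\Big)\lesssim\sqrt{\ell T}\,\Gamma,$$
which gives $\Gamma^4\gtrsim L/\ell$.

It remains to prove $\Gamma^2\gtrsim s_1$, where we may assume $L:=s_1>1$. Now all positive lags are at least $L$, and all eigenvalues are slow. Below degree $L$, the series $g=F_2f$ agrees with $P_0/(1-z)^{h+1}$. Since $\deg P_0\le h$, the coefficient $g_t$ is a polynomial of degree at most $h$ on the whole range $0\le t<L$. By (11),
$$Lf_0^2=L|g_0|^2\lesssim\|g\|_L^2\lesssim\|f\|_{\bar n}^2.$$
Since $f_0c_0=1$, this gives $\Gamma^2\gtrsim L$ and proves (10). $\square$
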